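# Which Loss Functions Allow Universal Prediction of Unbounded Stationary Time Series?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential prediction of a stationary and ergodic process is considered for an arbitrary nonnegative Borel loss and an arbitrary moment condition $\mathbf E\,v(Y_0)<\infty$, where $v$ dominates the smallest loss of each outcome. Strategies may randomize, and their loss is averaged over the randomization. We show that some strategy attains the Bayes risk in expectation for every such process if and only if the one-step Bayes envelope is the infimum over countably many mixed actions whose losses are bounded by $cv(y)+C_i$, with one common $c$. In that case a combination of partitioning experts is also consistent almost surely. The criterion is necessary for almost sure consistency as well when the loss is dominated by a multiple of $v$, and when it is a continuous increasing function of Euclidean distance. It shows that the natural moment condition is insufficient for exponential loss and for a volatility loss. It also yields a bounded loss for which all independent, identically distributed sequences can be predicted and ergodic ones cannot.

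## I. INTRODUCTION

We consider sequential prediction under a general loss. Outcomes, side information and actions lie in nonempty standard Borel spaces $\mathcal Y$, $\mathcal X$ and $\mathcal A$, and the loss is a Borel function
$$\ell:\mathcal A\times\mathcal Y\to[0,\infty].$$
A *mixed action* is a probability measure $q$ on $\mathcal A$, and ordinary actions are identified with point masses. For a probability measure $\mu$ on $\mathcal Y$ write $\mu(f)=\int f\,d\mu$ and
$$\ell(q,y)=\int\ell(a,y)\,q(da),\qquad \ell(q,\mu)=\int\ell(q,y)\,\mu(dy).$$
A *strategy* $g=\{g_t\}_{t\ge1}$ is a sequence of Borel maps, where $g_t(x_1^t,y_1^{t-1})$ is the mixed action played at time $t$. On a stationary and ergodic process $\{(X_t,Y_t)\}_{-\infty}^{\infty}$ its average loss is
$$L_n(g)=\frac1n\sum_{t=1}^n\ell\big(g_t(X_1^t,Y_1^{t-1}),Y_t\big).$$

Let $\mu_t$ be the conditional distribution of $Y_t$ given $(X_{-\infty}^t,Y_{-\infty}^{t-1})$. The *Bayes envelope* and the *Bayes risk* are
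$$H(\mu)=\inf_{a\in\mathcal A}\ell(a,\mu),\qquad L^*=\mathbf E H(\mu_0).$$
(The sets $\{H<r\}$ are analytic, so $H$ is universally measurable.) Conditioning shows that $\mathbf EL_n(g)\ge L^*$ for all $g$ and $n$.

A moment condition is given by a Borel function $v:\mathcal Y\to[1,\infty)$. Let $\mathcal C_v$ be the class of stationary and ergodic processes with $\mathbf E\,v(Y_0)<\infty$, and let $\mathcal M=\{\mu:\mu(v)<\infty\}$. We assume throughout that
$$\inf_a\ell(a,y)\le v(y)\quad\text{for all }y. \tag{1}$$
For the usual losses the left side is zero.

*Definition 1:* A strategy $g$ is *consistent in expectation* on $\mathcal C_v$ if $\mathbf EL_n(g)\to L^*$ for every process in $\mathcal C_v$. It is *almost surely consistent* on $\mathcal C_v$ if $L_n(g)\to L^*$ a.s. for every such process.

Many sufficient conditions are known. Algoet [1] constructed universal strategies for bounded continuous losses on compact action spaces. For the squared loss, Györfi and Lugosi [4] combined partitioning experts to predict bounded processes, and Györfi and Ottucsák [5] extended this to processes with a finite fourth moment; see also Nobel [12]. Morvai and Weiss [11] estimated the conditional mean in the Cesàro $L^p$ sense under the $p$th moment alone, for $p>1$. Hanneke [6] and Blanchard and Jaillet [2] treated metric losses and their powers for very general inputs, competing with functions of the side information.

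Necessary and sufficient conditions are known for the logarithmic loss. Kieffer [10] characterized the classes of sources that have a universal code. Ryabko [13] showed, for finite alphabets, that whenever a class of processes can be predicted, a countable mixture predicts it.

In these works the type of loss is fixed in advance. Here we determine all pairs $(\ell,v)$ satisfying (1) for which consistency in expectation is possible, without assuming continuity, convexity or compactness. There are exactly two obstructions. Countably many mixed actions may fail to approximate the Bayes envelope, or the nearly optimal actions may fail to have a common rate of growth relative to $v$. If neither occurs, partitioning experts succeed. Thus the method of [4], [5] is complete: whatever can be guaranteed in expectation by any strategy can be guaranteed by this method.

The main difficulty is the converse. A strategy can compute uncountably many different actions from its data, and can depend on the data in an arbitrary Borel way. We need a *stationary* process whose conditional distribution defeats, at every instant, everything that the strategy can compute from the past. We obtain it from a lemma on Borel orders, which is a relative of Kanovei's dichotomy [7] and is proved here directly.

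Section II contains the characterization, including the approximate version with an excess loss $\varepsilon$. Section III gives a necessary condition for almost sure consistency, and settles that notion for distance losses.

## II. UNIVERSAL PREDICTION FOR A GENERAL LOSS

For $c>0$ let $\mathcal Q_c$ be the set of mixed actions $q$ such that
$$\sup_y\{\ell(q,y)-c\,v(y)\}<\infty .$$
A nonempty set $D$ of mixed actions has a *common slope* if $D\subset\mathcal Q_c$ for some $c$. The supremum may depend on $q$, but $c$ may not. Put
$$H_D(\mu)=\inf_{q\in D}\ell(q,\mu)\ \ge H(\mu).$$

We first associate a strategy with every countable set $D=\{q_1,q_2,\dots\}\subset\mathcal Q_c$. Since $v\ge1$, we may enlarge $c$ so that $\ell(q_1,\cdot)\le cv$.

Fix nested sequences of finite partitions of $\mathcal X$ and $\mathcal Y$ that generate the Borel sets. The *context of order $k$* at time $t$ is the list of cells of the $k$th partitions that contain $X_{t-k},\dots,X_t$ and $Y_{t-k},\dots,Y_{t-1}$. An *elementary predictor* is given by an integer $k$ and a map from contexts of order $k$ to $D$. It plays $q_1$ for $t\le k$, and afterwards it plays the image of the current context.

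Enumerate the elementary predictors as $h^{(1)},h^{(2)},\dots$, with $h^{(1)}\equiv q_1$. Each uses finitely many members of $D$, so there are constants $B_j$, with $B_1=0$, such that
$$\ell(h^{(j)}_t,y)\le c\,v(y)+B_j .$$

Divide time into the periods $2^{m-1}\le t<2^m$, and let $m=m(t)$ be the period containing $t$. The predictors active in period $m$ are those in $J_m=\{j\le m:B_j\le m\}$. Introduce the truncated losses and the weights
$$\lambda_{t,j}(y)=\min\{\ell(h_t^{(j)},y),\,2m\},\qquad
w_{t,j}=\exp\Big(-2^{-m/2}\sum_{s=2^{m-1}}^{t-1}\lambda_{s,j}(Y_s)\Big).$$
The strategy $g^D$ is the mixture
$$g^D_t=\sum_{j\in J_m}p_{t,j}\,h_t^{(j)},\qquad p_{t,j}=\frac{w_{t,j}}{\sum_{i\in J_m}w_{t,i}} .$$

**Theorem 1:** *Assume (1) and let $0\le\varepsilon<\infty$. The following are equivalent.*

*(a) There is a strategy $g$ such that $\limsup_n\mathbf EL_n(g)\le L^*+\varepsilon$ for every process in $\mathcal C_v$.*

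*(b) There is a countable set $D$ of mixed actions with a common slope such that*
$$H_D(\mu)\le H(\mu)+\varepsilon\quad\text{for all }\mu\in\mathcal M .$$

*(c) There is a strategy $g$ such that, for every process in $\mathcal C_v$, $L_n(g)$ converges almost surely and in expectation to a finite constant in $[L^*,L^*+\varepsilon]$.*

*Under (b), the strategy $g^D$ satisfies (c). In particular, consistency in expectation on $\mathcal C_v$ is possible if and only if (b) holds with $\varepsilon=0$, and then $g^D$ is almost surely consistent too.*

The proof uses three lemmas. The first finds the limiting loss of $g^D$, following the scheme of [4], [5].

**Lemma 1:** *If $D$ is countable and has a common slope, then for every process in $\mathcal C_v$,*
$$L_n(g^D)\to\mathbf EH_D(\mu_0)<\infty$$
*almost surely and in expectation.*

*Proof.* The limit is finite because $H_D(\mu)\le c\mu(v)$. Put $r_m(y)=(cv(y)-m)^+$. For $j\in J_{m(t)}$,
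$$0\le\ell(h_t^{(j)},y)-\lambda_{t,j}(y)\le r_{m(t)}(y). \tag{2}$$
We have $r_m\le cv$ and $r_m\downarrow0$. Applying the ergodic theorem for each fixed $m$, and then letting $m\to\infty$, gives
$$\frac1n\sum_{t=1}^n r_{m(t)}(Y_t)\to0,\qquad \frac1n\sum_{t=1}^n\mu_t(r_{m(t)})\to0 \tag{3}$$
almost surely and in expectation.

For $N$ experts with losses in $[0,b]$, exponential weighting with parameter $\eta$ has regret at most $\eta^{-1}\ln N+\eta Tb^2/8$ after $T$ rounds [3, Theorem 2.2]. On any initial segment of period $m$, the regret for the truncated losses is therefore at most $2m^22^{m/2}$. A fixed $j$ is active in all but finitely many periods. By (2),
$$L_n(g^D)\le L_n(h^{(j)})+\frac1n\sum_{t=1}^nr_{m(t)}(Y_t)+o(1), \tag{4}$$
where the last term is not random. By the ergodic theorem, $L_n(h^{(j)})$ converges almost surely and in expectation to the stationary risk $e_j$ of $h^{(j)}$.

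Let $\mathcal G_k$ be generated by the context of order $k$ at time $0$. These $\sigma$-fields increase to $\sigma(X_{-\infty}^0,Y_{-\infty}^{-1})$. For all $k$ and $N$, some elementary predictor has risk
$$\mathbf E\min_{i\le N}\mathbf E\{\ell(q_i,Y_0)\mid\mathcal G_k\}.$$
As $k\to\infty$, this tends to $\mathbf E\min_{i\le N}\ell(q_i,\mu_0)$, by martingale convergence in $L^1$. As $N\to\infty$, the latter tends to $\mathbf EH_D(\mu_0)$. Thus $\inf_je_j\le\mathbf EH_D(\mu_0)$, and (3), (4) give the upper bound in both senses.

For the lower bound, note that
$$\xi_t=\sum_{j\in J_{m(t)}}p_{t,j}\big(\lambda_{t,j}(Y_t)-\mu_t(\lambda_{t,j})\big)$$
are martingale differences with $|\xi_t|\le2m(t)$. Since $\sum_t\mathbf E\xi_t^2/t^2<\infty$, their averages tend to zero almost surely [14, Theorem 3.3.1]. By (2),
$$\ell(g_t^D,Y_t)\ge\xi_t+H_D(\mu_t)-\mu_t(r_{m(t)}).$$
Averaging, and using (3) and the ergodic theorem, gives the lower bound in both senses. $\square$

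Let $\mathbb G$ be the compact group of dyadic integers, and let $U$ have the Haar distribution on $\mathbb G$. The map $u\mapsto u+1$ is the adding machine, which is ergodic.

**Lemma 2:** *Let $u\mapsto\nu(u)$ be a Borel map from $\mathbb G$ to the probability measures on $\mathcal Y$. Given $U$, let the $Y_t$ be independent with distributions $\nu(U+t)$, and let the side information be constant. Then the process is stationary and ergodic, and $\mu_t=\nu(U+t)$ a.s.*

*Proof.* We can write $Y_t=\Phi(U+t,\zeta_t)$, where $\Phi$ is Borel and the $\zeta_t$ are i.i.d. uniform variables independent of $U$. The product of an ergodic system and a Bernoulli shift is ergodic, which proves the first assertion.

Let $f$ be bounded and Borel. The invariant $\sigma$-field of translation by $2^k$ is generated by $U\bmod2^k$. The strong law of large numbers, applied conditionally on $U$, and the ergodic theorem give
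$$\frac1N\sum_{j=1}^Nf(Y_{-j2^k})\to\mathbf E\{\nu(U)(f)\mid U\bmod 2^k\}\quad\text{a.s.}$$
As $k\to\infty$, the right side tends to $\nu(U)(f)$ a.s. Letting $f$ run through a countable determining class, we see that $\nu(U)$ is a.s. a function of $Y_{-\infty}^{-1}$. It is also the conditional distribution of $Y_0$ given $U$ and $Y_{-\infty}^{-1}$. Hence it equals $\mu_0$. $\square$

The last lemma turns the ability to exceed every countable set into a stationary increasing sequence. Embeddings of the order of the adding machine into Borel orders are due to Kanovei [7]. The doubling of finite configurations used below is a standard device in such dichotomies; cf. Kechris, Solecki and Todorcevic [9].

**Lemma 3:** *Let $\prec$ be a transitive Borel relation on a nonempty standard Borel space $Z$. Assume that for every sequence $z^1,z^2,\dots$ there is a $z$ with $z^i\prec z$ for all $i$. Then there is a Borel map $F:\mathbb G\to Z$ such that*
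$$F(u)\prec F(u+1)\quad\text{for every }u\ne-1 .$$

*Proof.* Give $Z$ a complete separable metric that generates its Borel sets. A nonempty Borel set is a continuous image of a Polish space [8, Theorem 13.7]. So there are a complete separable metric space $W$ and continuous maps $\alpha,\beta:W\to Z$ with
$$\{(z,z'):z\prec z'\}=\{(\alpha(e),\beta(e)):e\in W\}.$$
A *chain of order $n$* is a tuple
$$(z_0,e_0,z_1,e_1,\dots,e_{2^n-2},z_{2^n-1})$$
with $\alpha(e_i)=z_i$ and $\beta(e_i)=z_{i+1}$. Call a set of chains *cofinal* if, for every $z\in Z$, it contains a chain with $z\prec z_0$.

If a countable union of sets of chains is cofinal, then so is one of the sets. Otherwise choose, for the $i$th set, a point $z^i$ that precedes the first point of none of its chains, and choose $z$ above all the $z^i$. By transitivity, a chain with $z\prec z_0$ lies in none of the sets.

We construct cofinal sets $\Gamma_n$ of chains of order $n$ such that:

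1. each coordinate projection of $\Gamma_n$ has diameter at most $2^{-n}$;
2. each chain in $\Gamma_{n+1}$ has the form $(\gamma,e,\gamma')$ with $\gamma,\gamma'\in\Gamma_n$.

The set $Z$ of all chains of order $0$ is cofinal. Split it into countably many sets of diameter at most $1$, and let $\Gamma_0$ be a cofinal one.

Given $\Gamma_n$, the set of all chains $(\gamma,e,\gamma')$ with $\gamma,\gamma'\in\Gamma_n$ is cofinal. Indeed, for given $z$, take $\gamma\in\Gamma_n$ starting above $z$, then $\gamma'\in\Gamma_n$ starting above the last point of $\gamma$, and then an $e$ that joins them. By separability this set is a countable union of sets with property 1 for $n+1$. Let $\Gamma_{n+1}$ be a cofinal one.

For $u\in\mathbb G$ let $u_n\in\{0,\dots,2^n-1\}$ be its residue modulo $2^n$. Let $Z_n(u)$ be the projection of $\Gamma_n$ on the coordinate $z_{u_n}$. Since $u_{n+1}\in\{u_n,u_n+2^n\}$, property 2 gives $Z_{n+1}(u)\subset Z_n(u)$. By property 1 and completeness, the closures of these nonempty sets shrink to a point $F(u)$, and $F$ is continuous.

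If $u\ne-1$, then for all large $n$ we have $u_n\le2^n-2$ and $(u+1)_n=u_n+1$. For these $n$, the projections of $\Gamma_n$ on the coordinate $e_{u_n}$ also decrease, and their closures shrink to a point $e\in W$. By continuity, $\alpha(e)=F(u)$ and $\beta(e)=F(u+1)$. $\square$

*Proof of Theorem 1.* Lemma 1 shows that (b) implies (c), and (c) clearly implies (a). Let $g$ satisfy (a). We prove (b) in three steps. Only processes with one fixed constant value of the side information are needed, so we omit it from the notation.

*Step 1: the Bayes risk is finite.* We claim that $\ell(g_1,\cdot)\le c_0v$ for some $c_0$. If not, choose $y_k$ with $\ell(g_1,y_k)\ge4^kv(y_k)$. Partition $\mathbb G$ into Borel sets with probabilities proportional to $2^{-k}/v(y_k)$, and put $\nu(u)=\delta_{y_k}$ on the $k$th set.

The process of Lemma 2 is in $\mathcal C_v$, and $L^*\le\mathbf Ev(Y_0)<\infty$ by (1). But $\mathbf E\ell(g_1,Y_1)=\infty$, so $\mathbf EL_n(g)=\infty$ for all $n$, contrary to (a). The claim follows. Hence $H(\mu)\le c_0\mu(v)$, and $L^*<\infty$ throughout $\mathcal C_v$.

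*Step 2: the averaged actions of $g$ have a common slope.* A *word* is a finite, possibly empty, sequence $w=(\nu_1,\dots,\nu_{n-1})$ of members of $\mathcal M$. Let $V_i\sim\nu_i$ be independent, and define the mixed action
$$Q[w]=\frac1n\sum_{t=1}^n\mathbf E\,g_t(V_{n-t+1},\dots,V_{n-1}).$$
Suppose that $\{Y_t\}$ is stationary and that, given some hidden variable, the $Y_t$ are independent with distributions $\nu_t\in\mathcal M$. Shifting each term of $L_n(g)$ to time $0$ gives
$$\mathbf EL_n(g)=\mathbf E\,\ell\big(Q[\nu_{-n+1},\dots,\nu_{-1}],\,\nu_0\big). \tag{5}$$

We claim that there is a $c$ such that, for all words $w$ and all $y$,
$$\ell(Q[w],y)\le c\Big(v(y)+\sum_{i=1}^{n-1}\nu_i(v)\Big). \tag{6}$$
Suppose not. For each $k$ choose a word $w_k$, of length $n_k-1$, and a point $y_k$ with $\ell(Q[w_k],y_k)\ge4^kS_k$. Here $S_k$ denotes the bracket in (6), so $S_k\ge n_k$. Put $\pi_k=2^{-k}/S_k$ and $\sigma=\sum_k\pi_kn_k\le1$.

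Consider a Markov chain on the pairs $(k,i)$ with $1\le i\le n_k$. From $(k,i)$ with $i<n_k$ it moves to $(k,i+1)$. From $(k,n_k)$ it moves to $(l,1)$ with probability proportional to $\pi_l$. The chain is irreducible, and the stationary probability of $(k,i)$ is $\pi_k/\sigma$.

Given the stationary chain, draw the outcomes independently. In state $(k,i)$ use the $i$th letter of $w_k$ if $i<n_k$, and use $\delta_{y_k}$ if $i=n_k$. As in Lemma 2, the resulting process is ergodic. It belongs to $\mathcal C_v$, since
$$\mathbf Ev(Y_0)=\sum_k\pi_kS_k/\sigma=1/\sigma .$$
By (5),
$$\mathbf EL_{n_k}(g)\ge\frac{\pi_k}{\sigma}\,4^kS_k\ge2^k .$$
If the $n_k$ are unbounded, then $\limsup_n\mathbf EL_n(g)=\infty$. If they are bounded, then $\mathbf EL_n(g)=\infty$ for some $n$, and therefore for all larger $n$. Both cases contradict (a) and Step 1. This proves (6), and so $Q[w]\in\mathcal Q_c$ for every word $w$.

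*Step 3: countably many actions suffice.* Suppose that (b) fails. Then there is a positive integer $k$ with the following property.

(P) For every nonempty countable $D\subset\mathcal Q_c$ there are $a\in\mathcal A$ and $\mu$ with $\mu(v)\le k$ and
$$\ell(a,\mu)+\varepsilon+1/k\le H_D(\mu).$$

Indeed, if (P) failed for each $k$ with some set $D_k$, then $\bigcup_kD_k$ would satisfy (b).

Let $Z$ be the standard Borel space of all
$$z=(a;\nu^0,\nu^1,\nu^2,\dots),\qquad a\in\mathcal A,\quad \nu^i(v)\le k .$$
We call $\nu^0$ the *head* of $z$, and $\{\nu^i:i\ge0\}$ its *list*. Let $D(z)$ be the set of all $Q[w]$ such that the letters of $w$ are in the list of $z$. This set is countable, and it is contained in $\mathcal Q_c$ by Step 2.

If $z'$ has action $a'$ and head $\nu'$, define $z\prec z'$ to mean that the list of $z$ is contained in the list of $z'$ and that
$$\ell(a',\nu')+\varepsilon+1/k\le\ell(q,\nu')\quad\text{for all }q\in D(z). \tag{7}$$
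The relation is Borel, because it is defined by countable quantification over Borel conditions. It is transitive, because $z\prec z'$ implies $D(z)\subset D(z')$.

Every sequence $z^1,z^2,\dots$ has an upper bound. To see this, apply (P) to $\bigcup_iD(z^i)$ to get $(a,\mu)$. Then take a point with action $a$, head $\mu$, and a list containing the lists of all the $z^i$.

Let $F$ be given by Lemma 3, let $\nu(u)$ be the head of $F(u)$, and consider the process of Lemma 2. It satisfies $\mathbf Ev(Y_0)\le k$ and $\mu_t=\nu(U+t)$. Almost surely $U$ is not an ordinary integer, and then
$$\cdots\prec F(U-2)\prec F(U-1)\prec F(U).$$
So $\mu_{-1},\mu_{-2},\dots$ all belong to the list of $F(U-1)$. Consequently $Q[\mu_{-n+1},\dots,\mu_{-1}]\in D(F(U-1))$ for every $n$. By (5) and (7),
$$\mathbf EL_n(g)\ge L^*+\varepsilon+1/k\quad\text{for every }n. \tag{8}$$
Since $L^*<\infty$, this contradicts (a). $\square$

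Call the loss *dominated* if $\ell(a,y)\le cv(y)$ for some $c$ and all $a,y$. All bounded losses are dominated.

**Corollary 1:** *For a dominated loss, an almost surely consistent strategy on $\mathcal C_v$ exists if and only if $H=H_D$ on $\mathcal M$ for some countable set $D$ of mixed actions.*

*Proof.* Every nonempty set of mixed actions has a common slope. Moreover $L_n(g)\le\frac cn\sum_{t\le n}v(Y_t)$ is uniformly integrable, so almost sure consistency implies consistency in expectation. Apply Theorem 1. $\square$

The countability condition is not necessary for i.i.d. data, as the next corollary shows.

**Corollary 2:** *There is a Borel loss with values in $\{0,1\}$ such that $L^*=0$ for every process, and:*

*(i) one strategy satisfies $\mathbf EL_n\le(1+\ln n)/n$ for all i.i.d. processes;*

*(ii) for every strategy there is a stationary and ergodic process on which $L_n=1$ a.s. for all $n$.*

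*Proof.* Let $\mathcal A=\mathcal Y=\mathbb N^{\mathbb N}$ and $v\equiv1$. Put $\ell(a,y)=1$ if $y(j)>a(j)$ for all but finitely many $j$, and $\ell(a,y)=0$ otherwise. Given $\mu$, choose $a(j)$ with $\mu\{y:y(j)>a(j)\}\le2^{-j}$. By the Borel–Cantelli lemma $\ell(a,\mu)=0$, so $H\equiv0$.

For (i), play the coordinatewise maximum of $Y_1,\dots,Y_{t-1}$. A loss at time $t$ requires that $Y_t$ eventually exceed each of the earlier outcomes. At most one of $Y_1,\dots,Y_t$ eventually exceeds all the others. By exchangeability, the probability of a loss is at most $1/t$.

For (ii), let $D=\{q_1,q_2,\dots\}$ and $\bar q=\sum_i2^{-i}q_i$. Choose $y(j)$ with $\bar q\{a:a(j)\ge y(j)\}\le2^{-j}$. Then $\ell(q_i,y)=1$ for all $i$, whereas $\ell(y,y)=0$. Thus (P) holds with $\varepsilon=0$ and $k=1$. All mixed actions lie in $\mathcal Q_1$, so the construction of Step 3 applies to any strategy. By (8), $\mathbf EL_n=1$ for all $n$. $\square$

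**Remark.** THE ROLE OF THE INFINITE PAST. For a dominated loss and an uncountable $\mathcal X$, the condition of Corollary 1 remains necessary even if only processes with $\mu_t$ a function of $X_t$ are considered. To see this, suppose that the condition fails, and embed $\mathbb G$ in $\mathcal X$. Given $g$, let $g'$ be its average over the artificial side information $X_t=U'+t$, where $U'$ is Haar distributed and independent of everything else. Step 3 gives (8) for $g'$, with $\varepsilon=0$.

Conditionally on $\theta=U'-U$, the process $\{(X_t,Y_t)\}$ is ergodic, has $\mu_t=\nu(X_t-\theta)$, and has the same $L^*$. Its expected average losses under $g$ are at most $ck$. By the reverse Fatou lemma, $\limsup_n\mathbf E\{L_n(g)\mid\theta\}\ge L^*+1/k$ for some $\theta$.

**Remark.** THE LOGARITHMIC LOSS. Let $\mathcal Y=\mathbb N$, let the actions be probability vectors, and let $\ell(a,y)=-\ln a(y)$. Then (b) with $\varepsilon=0$ is equivalent to
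$$\sum_ye^{-cv(y)}<\infty\quad\text{for some }c .$$
Indeed, if $q\in\mathcal Q_c$ has mean $\bar a$, then Jensen's inequality gives $e^{-cv}\le e^C\bar a$ for some $C$. Conversely, let $a_0$ be proportional to $e^{-cv}$. Let $D$ consist of the vectors $(1-\delta)a+\delta a_0$, with $\delta\in(0,1)$ rational and $a$ rational and finitely supported. Then $D\subset\mathcal Q_c$. Letting $a\to\mu$, dominated convergence gives $H_D(\mu)\le H(\mu)-\ln(1-\delta)$ for every such $\delta$. Thus Theorem 1 contains the form that Kieffer's condition [10] takes for moment classes.

## III. ALMOST SURE CONSISTENCY FOR UNDOMINATED LOSSES

We now ask for almost sure consistency alone, as in [5], without domination. For a completely general loss this notion is irregular, because $L^*$ need not be an almost sure lower bound. For example, take $\mathcal A=\mathcal Y=\{1,2,\dots\}$ and $\ell(a,y)=y^2I_{\{y>a\}}$. For an i.i.d. sequence with finite mean and infinite variance, $L^*=\infty$. Yet playing $a=t$ at time $t$ gives $L_n\to0$ a.s.

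We do not characterize almost sure consistency in that generality. Instead we prove a necessary condition, which agrees with the condition of Theorem 1 for distance losses. Rare large values are inserted into periodic sequences, as in the adding machine constructions of Morvai and Weiss [11].

For $y'\in\mathcal Y$ and $\delta>0$ put
$$A(y',\delta)=\{a:\ell(a,y')\le H(\delta_{y'})+\delta\},\qquad
\ell_{y',\delta}(y)=\inf_{a\in A(y',\delta)}\ell(a,y).$$
Thus $\ell_{y',\delta}(y)$ is the least loss at $y$ of an action that is nearly optimal for $y'$.

**Theorem 2:** *Assume (1). Suppose that for every $c$ there are $y'\in\mathcal Y$ and $\delta>0$ such that*
$$\sup_y\{\ell_{y',\delta}(y)-c\,v(y)\}=\infty. \tag{9}$$
*Then no strategy is almost surely consistent on $\mathcal C_v$. More precisely, if $g$ is almost surely consistent for all periodic sequences with uniform random phase, then there is a process in $\mathcal C_v$ with $L^*<\infty$ and*
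$$\limsup_nL_n(g)=\infty\quad\text{a.s.}$$

*Proof.* The side information is again constant. We construct maps $s_k:\mathbb G\to\mathcal Y$, where $s_k(u)$ depends only on $u$ modulo a power of two $n_k$. Let $s_0$ be constant and $n_0=1$.

Given $s_{k-1}$, take $y'$ and $\delta$ from (9) for $c=k2^{k+1}$. Choose a power of two
$$p_k\ge2^k\max\{v(y'),n_{k-1}\}.$$
Let $s'$ equal $y'$ on $p_k\mathbb G$ and $s_{k-1}$ elsewhere.

The strategy is consistent for the periodic process $s'(U+t)$, in which each of the $p_k$ phases has positive probability. Hence, for each phase, the averages of the nonnegative numbers $\ell(g_t,Y_t)-H(\delta_{Y_t})$ tend to zero. Let
$$\gamma_t=g_t\big(s'(1-t),\dots,s'(-1)\big).$$
This is the action at time $t$ for the phase $-t$, and for that phase $Y_t=y'$. Summing over the phases gives
$$\frac1n\sum_{t=1}^n\big(\ell(\gamma_t,y')-H(\delta_{y'})\big)\to0 .$$
By Markov's inequality there is an $N\ge p_k$ such that, for every $n\ge N$,
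$$\gamma_t\big(A(y',\delta)\big)\ge1/2\quad\text{for all but at most }2^{-k}n\text{ of the }t\le n. \tag{10}$$

By (9), choose $y$ with $\ell_{y',\delta}(y)\ge cv(y)+2kN$. Let $n_k$ be the least power of two that is at least $\max\{N,2^kv(y)\}$. Then $\ell_{y',\delta}(y)\ge kn_k$. Let $s_k$ equal $y$ on $n_k\mathbb G$ and $s'$ elsewhere.

Consider the process $s_k(U+t)$. There is a unique $T\in\{1,\dots,n_k\}$ with $U+T\in n_k\mathbb G$, and $T$ is uniformly distributed. The outcomes before time $T$ are $s'(1-T),\dots,s'(-1)$. So at time $T$ the strategy plays $\gamma_T$, and the outcome is $y$. By (10),
$$\mathbf P\{L_{n_k}(g)\ge k/2\}\ge1-2^{-k}\quad\text{for the process }s_k(U+t). \tag{11}$$

All changes after stage $k$ take place in $p_{k+1}\mathbb G$, and these sets decrease to $\{0\}$. Thus $s_k(u)$ is eventually constant for each $u\ne0$. Call its final value $s(u)$, and put $Y_t=s(U+t)$. Each stage adds at most $2\cdot2^{-k}$ to the expectation of $v$, so
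$$\mathbf Ev(Y_0)\le v(s_0)+2 .$$
By Lemma 2 and (1), this process is in $\mathcal C_v$ and has $L^*<\infty$.

The probability that $Y_t\ne s_k(U+t)$ for some $1\le t\le n_k$ is at most $n_k/p_{k+1}\le2^{-k-1}$. By (11) and the Borel–Cantelli lemma, almost surely $L_{n_k}(g)\ge k/2$ for all large $k$. $\square$

**Corollary 3:** *Let $\mathcal A=\mathcal Y=\mathbb R^d$ and $\ell(a,y)=\psi(\|y-a\|)$, where $\psi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, with $\psi(0)=0$. The following are equivalent.*

*(i) Some strategy is almost surely consistent on $\mathcal C_v$.*

*(ii) Some strategy is consistent in expectation on $\mathcal C_v$.*

*(iii) There is a $c$ such that $\sup_y\{\psi(\|y-a\|)-c\,v(y)\}<\infty$ for every $a$.*

*In particular, the natural moment condition $\mathbf E\psi(\|Y_0\|)<\infty$ permits universal prediction if and only if*
$$\sup_{b>0}\ \limsup_{r\to\infty}\frac{\psi(r+b)}{\psi(r)}<\infty. \tag{12}$$

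*Proof.* Assume (iii), and let $D=\mathbb Q^d$. When $a$ ranges over a cube, $\psi(\|y-a\|)$ is largest at a vertex. It is therefore bounded by $cv(y)+C$, uniformly over the cube. By dominated convergence, $\ell(a,\mu)$ is continuous in $a$ for every $\mu\in\mathcal M$. Hence $H_D=H$, and Theorem 1 gives (ii). Theorem 1 also shows that (ii) implies (i).

Suppose that (iii) fails, and fix $c$. There are $a$ and points $y_j$ with $\psi(\|y_j-a\|)-cv(y_j)\to\infty$. Then $\|y_j\|\to\infty$, and we may assume that $y_j/\|y_j\|\to e$. Put $y'=a-2e$ and $\delta=\psi(1)$, so that $A(y',\delta)$ is the closed unit ball around $y'$.

Since $\|y_j-y'\|-\|y_j-a\|\to2$, for large $j$ every point of this ball is at least as far from $y_j$ as $a$ is. Thus (9) holds, and (i) fails by Theorem 2.

Finally, for $v(y)=1+\psi(\|y\|)$, condition (iii) says that $\psi(r+b)\le c\psi(r)+C_b$ for all $r,b\ge0$, with $c$ independent of $b$. This is equivalent to (12). $\square$

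For $\psi(r)=r^p$, $p>0$, condition (iii) says that $\|y\|^p/v(y)$ is bounded. For the squared loss, sufficiency of the second moment was already known [11] (without side information; see also [2]). For $\psi(r)=e^r-1$, condition (12) fails. Under $\mathbf Ee^{\|Y_0\|}<\infty$ every action has finite risk, but no strategy is consistent in either sense. On the other hand, $v(y)=e^{\|y\|}w(\|y\|)$ satisfies (iii) for any Borel $w\ge1$ that tends to infinity.

The same phenomenon occurs for losses of quadratic growth. Let $\mathcal Y=\mathbb R$, $\mathcal A=(0,\infty)$ and
$$\ell(a,y)=\frac{(|y|-a)^2}{a}=\frac{y^2}{a}+a-2|y|. \tag{13}$$
When $0<\mu(y^2)<\infty$, the Bayes action is the volatility $\sqrt{\mu(y^2)}$.

**Corollary 4:** *For the loss (13), a strategy that is consistent on $\mathcal C_v$, in either sense, exists if and only if*
$$\sup_y\{y^2-\rho\,v(y)\}<\infty\quad\text{for every }\rho>0. \tag{14}$$
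*Under $\mathbf EY_0^2<\infty$ alone, no strategy is consistent, although the conditions of Theorem 1 hold for every $\varepsilon>0$.*

*Proof.* Under (14), all actions belong to $\mathcal Q_1$, and $\ell(a,\mu)$ is continuous in $a$ for $\mu\in\mathcal M$. Theorem 1 applies with $D$ the set of positive rationals.

Suppose that $y_j^2-\rho v(y_j)\to\infty$ for some $\rho>0$. Given $c$, take $y'=0$ and $\delta=\rho/(4c)$. Then $A(0,\delta)=(0,\delta]$, and $\ell_{0,\delta}(y)\ge y^2/(4\delta)=cy^2/\rho$ for $|y|\ge2\delta$. Hence (9) holds. Theorem 2 excludes almost sure consistency, and Theorem 1 then excludes consistency in expectation.

For $v(y)=1+y^2$, condition (14) fails. However, the set $D$ of rationals $a\ge\varepsilon$ lies in $\mathcal Q_{1/\varepsilon}$. Taking $a$ close to $\sqrt{\mu(y^2)}+\varepsilon$ shows that $H_D\le H+\varepsilon$. $\square$
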